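# Joint posterior consistency for network structures and uncertain intervention targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian Directed Acyclic Graphs (DAGs) are often learned from several datasets, each produced by an intervention on unknown variables. Castelletti and Peluso (2023) introduced a Bayesian model for this problem. Their graph consistency result conditions on the true targets, keeps the number of nodes fixed, and requires almost all the data to be observational. We remove these three restrictions. We first characterize the pairs of graph and targets that cannot be distinguished when no dataset is known to be observational. Under faithfulness conditions, we then give a finite-sample bound on the Bayes factor of every other pair. When the interventions break the graph into small pieces, as random diffuse interventions do, the joint posterior concentrates on the true targets and the true interventional equivalence class. With $q$ nodes, $K$ datasets, bounded degree and boundedly many interventions per node, of order $\log(qK)$ observations per dataset suffice, and no method can use fewer. In fixed dimension we obtain the limit of the joint posterior for every design and for arbitrary relative sample sizes.

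**Keywords:** DAG-Wishart prior; High-dimensional consistency; Interventional Markov equivalence; Unknown targets.

## 1 Introduction

### 1.1 Motivation and framework

A perturbation experiment in genomics may record thousands of variables under many treatments, with few observations per treatment. The variables on which a treatment acts are often unknown, and there may be no untreated group. The network and the targets must then be inferred together.

Castelletti and Peluso (2023), henceforth CP, proposed a joint posterior for this purpose. Their main result is Proposition 3.3, in the numbering of the January 2022 preprint. It states that, *given the targets*, the posterior ratio of any DAG outside the true Markov equivalence class to the true DAG tends to zero. The dimension is fixed. Every node must be targeted in a vanishing fraction of the sample, so all but a vanishing fraction of the data are observational. Every pair of nodes must also be left untouched by some intervention. Their results on targets concern conditional log-odds for a given graph. The behaviour of the joint posterior, which is what their sampler explores, is left open.

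### 1.2 Related works

For known targets, Hauser and Bühlmann (2012, 2015) characterize interventional Markov equivalence and prove consistency of BIC. Castelletti and Peluso (2024) prove posterior ratio consistency without requiring observational data to dominate. Lungu et al. (2026) derive concentration rates for two variables.

For unknown targets, Squires et al. (2020), Brouillard et al. (2020) and Mascaro and Castelletti (2023) give identifiability or consistency results when one dataset is known to be observational. Under the same requirement, Xu et al. (2026) optimize a penalized version of the CP likelihood exactly. Jaber et al. (2020) characterize equivalence under unknown soft interventions by comparing datasets in pairs. Gamella et al. (2022) prove consistency for unknown interventions on noise variances, in fixed dimension and with comparable sample sizes. Lee et al. (2026) give finite-sample guarantees in a latent factor model, for suitable families of targets.

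With observational data in high dimension, Cao et al. (2019) assume a known ordering of the nodes. Van de Geer and Bühlmann (2013) and Zhou and Chang (2023) impose beta-min conditions over all orderings, and Nandy et al. (2018) assume strong faithfulness. We use the restricted form of strong faithfulness (Ramsey et al., 2006; Uhler et al., 2013), which involves only edges and unshielded triples. Its population version identifies the sparsest graph (Raskutti and Uhler, 2018).

### 1.3 Contribution and structure of the paper

We extend these results in four ways.

1. We characterize equivalence under unknown hard interventions without an observational dataset.
2. We bound all Bayes factors simultaneously. The candidate targets are unrestricted, and both $q$ and $K$ may be much larger than the size of any dataset.
3. We prove concentration of the joint posterior under the graph and target priors of CP, at a sample size with optimal dependence on $q$ and $K$.
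4. We find the limit of the joint posterior in fixed dimension. This also corrects the second part of CP's Proposition 3.3.

To our knowledge, no earlier result gives joint posterior consistency for a graph and unknown targets in high dimension.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material below.

## 2 Model formulation

### 2.1 Directed acyclic graphs and interventions

Let $V=\{1,\dots,q\}$ with $q\ge2$. A *structure* $\mathcal M=(\mathcal D,I_1,\dots,I_K)$ consists of a DAG $\mathcal D$ on $V$ and targets $I_k\subseteq V$. The intervention DAG $\mathcal D^k$ is obtained from $\mathcal D$ by deleting the edges that point into $I_k$.

A path $i-z-j$ with $i,j$ non-adjacent is an *unshielded triple*. It is a *v-structure*, and $z$ a *collider*, if $i\to z\leftarrow j$. Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

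Write $O_j=\{k:j\notin I_k\}$ for the set of datasets in which $j$ is not targeted. An edge $i\to j$ is present exactly in the datasets of $O_j$, and we call $O_j$ its *label*. An edge with empty label is *idle*; it does not affect the likelihood. Put $\bar O_j=O_j$ if $|O_j|\ge2$, and $\bar O_j=\emptyset$ otherwise.

### 2.2 Gaussian DAG-models

The data $\boldsymbol X$ consist of $K$ independent datasets. Dataset $k$ contains $n^{(k)}$ independent draws from the density

$$
\prod_{j\notin I_k}\varphi\big(x_j\mid\boldsymbol\beta_j^\top\boldsymbol x_{\mathrm{pa}_{\mathcal D}(j)},\sigma_j^2\big)\prod_{j\in I_k}\varphi\big(x_j\mid0,\phi_j^{(k)}\big),\tag{1}
$$

where $\varphi$ is the Gaussian density. The coefficients are arbitrary real numbers and the variances are positive.

### 2.3 Prior on DAG parameters

We use the compatible DAG-Wishart prior of CP. With $p_j=|\mathrm{pa}_{\mathcal D}(j)|$, and independently across nodes and datasets,

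$$
\sigma_j^2\sim\text{I-Ga}\Big(\frac{\alpha+p_j}2,\frac g2\Big),\qquad
\boldsymbol\beta_j\mid\sigma_j^2\sim\mathcal N\Big(\boldsymbol0,\frac{\sigma_j^2}g\boldsymbol I\Big),\qquad
\phi_j^{(k)}\sim\text{I-Ga}\Big(\frac\alpha2,\frac g2\Big).
$$

Here $\alpha>0$ is fixed and $0<g\le1$. In the notation of CP, $\alpha=a-q+1$, with default value $1$. We write $m(\boldsymbol X\mid\mathcal M)$ for the marginal likelihood.

### 2.4 Prior on targets and DAG

Fix $1\le d\le q-1$. The model space $\mathcal S$ contains the structures in which every node $j$ has at most $d$ parents and $O_j\in\mathcal O_j$. By default $\mathcal O_j$ contains all subsets of $\{1,\dots,K\}$, so nothing is known about the targets. Smaller families encode partial or complete knowledge.

On $\mathcal S$ we use the Bernoulli edge prior and the Beta-Binomial target prior of CP, with the hyperparameters used in their analyses:

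$$
p(\mathcal M)\propto(q-1)^{-|E|}\prod_{k=1}^K\Gamma\big(q^{-1}+|I_k|\big)\,\Gamma\big(q-|I_k|+1\big),\tag{2}
$$

where $E$ is the edge set of $\mathcal D$.

## 3 Theoretical properties of target and graph learning

We first determine what can be learned. Two structures are *equivalent* if (1) gives the same set of $K$-tuples of distributions under both. Let $[\mathcal M]$ be the equivalence class of $\mathcal M$ in $\mathcal S$.

**Proposition 3.1.** *The structures $\mathcal M$ and $\mathcal M'$ are equivalent if and only if*

*i) $\mathcal D^k$ and $\mathcal D'^k$ are Markov equivalent for every $k$, and*

*ii) $I_k\cup I_l=I'_k\cup I'_l$ for all $k\ne l$; equivalently, $\bar O_j=\bar O'_j$ for every $j$.*

*Equivalent structures have the same marginal likelihood for every $\boldsymbol X$.*

*Proof.* See Section S1.

If every node is left untargeted in at least two datasets, ii) determines the targets. The class is then the interventional Markov equivalence class of Hauser and Bühlmann (2012). Otherwise it can be larger. For example, $1\to2$ with targets $(\{1\},\{2\})$ is equivalent to $2\to1$ with targets $(\{2\},\{1\})$.

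Let $\mathcal M_0=(\mathcal D_0,I_{01},\dots,I_{0K})\in\mathcal S$ be the true structure, with sets $O_{0j}$. In dataset $k$, let $\boldsymbol\Sigma^{(k)}$ be the true covariance matrix and $\mathrm{corr}_k(i,j\mid P)$ the true partial correlation. Let $\boldsymbol\theta^{(k)}_{j|P}$ be the vector formed by the coefficients and the residual variance of the population regression of $X_j$ on $X_P$.

A pair $l<k$ is *admissible for $j$* if some $O\in\mathcal O_j$ contains $k$ and has smallest element $l$. By default all pairs are admissible. For some $\kappa\ge1$ and $0<\rho\le1$ we assume the following.

**(A1)** Every node has at most $d$ neighbours in $\mathcal D_0$ and is targeted in at most $t$ datasets.

**(A2)** All principal submatrices of order at most $d+1$ of each $\boldsymbol\Sigma^{(k)}$ have eigenvalues in $[1/\kappa,\kappa]$.

**(A3)** Let $P\subseteq V\setminus\{i,j\}$ with $|P|\le d$. Then $|\mathrm{corr}_k(i,j\mid P)|\ge\rho$ if $i$ and $j$ are adjacent in $\mathcal D_0^k$. The same holds if $\mathcal D_0^k$ has an unshielded triple $i-z-j$ in which $z$ is a collider in $P$ or a non-collider outside $P$.

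**(A4)** Let $l<k$ be admissible for $j$, and let $P\subseteq V\setminus\{j\}$ with $|P|\le d$. Then $\|\boldsymbol\theta^{(k)}_{j|P}-\boldsymbol\theta^{(l)}_{j|P}\|_2\ge\rho$ if $j\in I_{0k}\cup I_{0l}$. The same holds if $P$ contains a child of $j$ in $\mathcal D_0$ that belongs to exactly one of $I_{0k}$ and $I_{0l}$.

Condition (A4) is a quantitative version of the interventional faithfulness conditions of Yang et al. (2018) and Squires et al. (2020). If dataset 1 is known to be observational, it involves only comparisons with that dataset. The bound $t$ concerns the true structure alone, and $t=K$ is allowed.

For almost every parameter value, (A2)–(A4) hold with some $\kappa$ and $\rho$. They can also hold uniformly in $q$ and $K$ on connected graphs. Section S5 verifies both claims. The example there is a directed path, on which conditions over all orderings or all dependent pairs can fail because correlations decay with distance.

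Keep only those edges of $\mathcal D_0$ whose endpoints are targeted in exactly the same datasets, and call the resulting connected components *cells*. Let $h$ be the size of the largest cell.

Let $\mathrm{dist}(\mathcal M,\mathcal M_0)$ be $\sum_j|\bar O_j\triangle\bar O_{0j}|$ plus the number of pairs of nodes joined by a non-idle edge in exactly one of the two structures. Finally, put

$$
\lambda_k=\log\big(n^{(k)}/g\big),\qquad\lambda=\min_k\lambda_k,\qquad\Lambda_l=\max_{k\ge l}\lambda_k.
$$

The next proposition is our main result.

**Proposition 3.2.** *Assume (A1)–(A4), and let $0<\delta\le1/2$. There are constants $C_1,c_1>0$, depending only on $\kappa$ and $\alpha$, with the following property. If*

$$
\lambda\ge C_1d^2\log(qK/\delta)\qquad\text{and}\qquad n^{(l)}\rho^2\ge C_1(d+t)\Lambda_l\quad\text{for all }l,\tag{3}
$$

*then the statements below hold together with probability at least $1-\delta$.*

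*i) For every $\mathcal M\in\mathcal S\setminus[\mathcal M_0]$,*

$$
\frac{m(\boldsymbol X\mid\mathcal M)}{m(\boldsymbol X\mid\mathcal M_0)}\le\exp\big[-c_1\lambda\max\{1,\mathrm{dist}(\mathcal M,\mathcal M_0)\}\big].
$$

*ii) If $t\le K-2$, then*

$$
\max_{\mathcal M\notin[\mathcal M_0]}\frac{p(\mathcal M\mid\boldsymbol X)}{p(\mathcal M_0\mid\boldsymbol X)}\le\exp(-c_1\lambda).
$$

*iii) If $t\le K-2$ and $\lambda\ge C_1d^2h$, then*

$$
p([\mathcal M_0]\mid\boldsymbol X)\ge1-\exp(-c_1\lambda).
$$

*Proof.* See Sections S2–S4.

In iii), the posterior selects all $qK$ target indicators and the interventional equivalence class of the graph at once.

Suppose the datasets are numbered by decreasing size. Then $\Lambda_l=\lambda_l$, and the second condition in (3) need only be checked for the smallest dataset, because $x/\log(x/g)$ increases once $\log(x/g)\ge1$. The other datasets may be arbitrarily large. Taking $\log(1/g)=C_1d^2\{h+\log(qK/\delta)\}$, the conditions on $\lambda$ and the sample sizes hold as soon as

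$$
\min_kn^{(k)}\ge C\,\frac{d^2(d+t)}{\rho^2}\Big\{h+\log\frac{qK}{\delta\rho}\Big\},\tag{4}
$$

where $C$ depends only on $\kappa$ and $\alpha$. Any upper bound on $h$ can be used here, and $h$ can be omitted for i) and ii).

The term $h$ is harmless under a random version of the *Diffuse* design of CP.

**Proposition 3.3.** *Let $\mathcal D_0$ have degree at most $d$, and let $K\ge8d$. Suppose each node is targeted in one dataset, chosen uniformly and independently. Then $t=1$, and $h\le\lceil\log_2(q/\delta)\rceil$ with probability at least $1-\delta$.*

*Proof.* See Section S5.

For such designs, with $d$, $\delta$ and $\kappa$ fixed and $\rho\ge1/(qK)$, the bound (4) is of order $\rho^{-2}\log(qK)$. This order cannot be improved under (A1)–(A4).

**Proposition 3.4.** *Let $K\ge3$, $qK\ge16$ and $n^{(k)}\le\rho^{-2}\log(qK)$ for all $k$, with unrestricted targets. Every estimator of $[\mathcal M_0]$ fails with probability at least $1/2$ under some distribution satisfying (A1)–(A4) with $d=t=h=1$ and $\kappa=2$.*

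*Proof.* See Section S5.

In fixed dimension no condition on the design is needed.

**Proposition 3.5.** *Fix $q$, $K$ and any structure $\mathcal M_0$. Let $p$ be any fixed prior on the set of all structures, with $p(\mathcal M_0)>0$. Suppose that $\min_kn^{(k)}\to\infty$ and $\log(1/g)=o(\min_kn^{(k)})$. Then, for all true parameter values outside a Lebesgue-null set and for every $\mathcal M$,*

$$
p(\mathcal M\mid\boldsymbol X)\longrightarrow\frac{p(\mathcal M)\,\mathbb 1\{\mathcal M\in[\mathcal M_0]\}}{p([\mathcal M_0])}\qquad\text{in probability.}
$$

*Proof.* See Section S5.

A prior concentrated on the true targets gives the setting of CP, without their two conditions on the design.

Proposition 3.5 also shows that part ii) of their Proposition 3.3 needs a qualification. That part states that Bayes factors tend to one throughout the *observational* equivalence class. Take $\mathcal D_0=(1\to2)$ with targets $(\emptyset,\{2\})$, and let $n^{(2)}\to\infty$ with $n^{(2)}=o(n^{(1)})$. Their conditions hold. However, $2\to1$ with the same targets violates condition i) of Proposition 3.1, so its Bayes factor tends to zero. The relevant class is the interventional one, as in Castelletti and Peluso (2024).

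## 4 Discussion

The joint posterior of CP recovers the graph and the targets, up to equivalence, without an observational dataset. For bounded $d$ and $t$ and cells of logarithmic size, it does so from a logarithmic number of observations per dataset.

The results have several limits. Conditions (A3) and (A4) are of strong faithfulness type, and $\rho$ can be small when paths nearly cancel. In high dimension an upper bound on the degree must be supplied, and $g$ must decrease with $qK$. We do not claim that the dependence on $d$, $t$ or $h$ in (4) is optimal. The results concern the posterior itself and say nothing about the mixing time of a sampler.

## SUPPLEMENTARY MATERIAL

A competing structure can differ from $\mathcal M_0$ at every node while making only one real error. Adding up sampling errors node by node is therefore too crude. We show that all but a few factors of the Bayes factor cancel exactly, and control the rest by counting.

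The bookkeeping adapts the standard imsets of Studený (2005) to several datasets. The marginal likelihood factorization is that of Geiger and Heckerman (2002). The union bound weighted by description length follows Barron and Cover (1991).

We also use Chickering (1995, Lemma 1 and Theorem 2). An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$. Reversing a covered edge gives a Markov equivalent DAG. Conversely, if two DAGs are Markov equivalent, the edges on which they differ can be reversed one at a time, each once, so that each is covered when it is reversed.

Idle edges are deleted throughout, except where they enter the prior in Section S4.

### S1 Equivalent structures

A *term* is a triple $\xi=(O,j,P)$ with $\emptyset\ne O\subseteq\{1,\dots,K\}$ and $P\subseteq V\setminus\{j\}$. The terms of $\mathcal M$ at node $j$ are $(O_j,j,\mathrm{pa}_{\mathcal D}(j))$, if $O_j\neq\emptyset$, and $(\{k\},j,\emptyset)$ for each $k\notin O_j$. Their sets of datasets form a partition $\Pi_j$ of $\{1,\dots,K\}$, which depends only on $\bar O_j$.

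In the vector space with basis symbols $\langle O,S\rangle$, $S\subseteq V$, define

$$
\boldsymbol u(O,j,P)=\langle O,P\cup\{j\}\rangle-\langle O,P\rangle.
$$

Let $\boldsymbol u(\mathcal M)$ be the sum of $\boldsymbol u(\xi)$ over the terms of $\mathcal M$. Then $\boldsymbol u(\mathcal M)=\boldsymbol v(\mathcal M)+\sum_j\boldsymbol w_j$, where

$$
\boldsymbol v(\mathcal M)=\sum_{j:O_j\ne\emptyset}\big\{\boldsymbol u(O_j,j,\mathrm{pa}_{\mathcal D}(j))-\boldsymbol u(O_j,j,\emptyset)\big\},\qquad
\boldsymbol w_j=\sum_{O\in\Pi_j}\boldsymbol u(O,j,\emptyset).
$$

A function of terms is *additive* if it has the form $\Psi(O,P\cup\{j\})-\Psi(O,P)$. Every linear relation among the vectors $\boldsymbol u(\xi)$ also holds among the values of an additive function. We need two such functions.

*Marginal likelihood.* Let $N=\sum_{k\in O}n^{(k)}$. Let $\boldsymbol X^O_S$ stack the columns $S$ of the datasets in $O$, and put $\boldsymbol A_S=g\boldsymbol I+(\boldsymbol X_S^O)^\top\boldsymbol X_S^O$. Conjugate integration shows that $m(\boldsymbol X\mid\mathcal M)$ is the product, over the terms of $\mathcal M$, of

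$$
m_\xi=\pi^{-N/2}\,\frac{\Gamma(\frac{\alpha+p+N}2)}{\Gamma(\frac{\alpha+p}2)}\,\frac{g^{p+\alpha/2}}{(\det\boldsymbol A_P)^{1/2}}\left(\frac{\det\boldsymbol A_{P\cup\{j\}}}{\det\boldsymbol A_P}\right)^{-(\alpha+p+N)/2},\qquad p=|P|.\tag{5}
$$

The function $\log m_\xi$ is additive. Indeed, with $r=|S|$, one can take

$$
\exp\Psi(O,S)=\pi^{-Nr/2}\,\frac{g^{r(\alpha+r-1)/2}}{(\det\boldsymbol A_S)^{(\alpha+r-1+N)/2}}\prod_{i=0}^{r-1}\frac{\Gamma(\frac{\alpha+i+N}2)}{\Gamma(\frac{\alpha+i}2)}.
$$

*Population fit.* Put $\boldsymbol\Sigma^O=N^{-1}\sum_{k\in O}n^{(k)}\boldsymbol\Sigma^{(k)}$, and let $\boldsymbol\theta^O_{j|P}$ be the corresponding regression parameter. Let $f_\xi$ be the conditional density of $\boldsymbol X^O_j$ given $\boldsymbol X^O_P$ when the rows are independent $\mathcal N(\boldsymbol0,\boldsymbol\Sigma^O)$. It is a ratio of marginal densities, so $\log f_\xi$ is additive.

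Let $F_{\mathcal M}$ be the product of $f_\xi$ over the terms of $\mathcal M$. This is the likelihood of $\mathcal M$ at one non-random parameter value. If $\boldsymbol\theta^{(k)}_{j|P}$ is the same for all $k\in O$, then $\boldsymbol\theta^O_{j|P}$ equals this common value, by linearity of the normal equations in the covariance matrix. Hence $F_{\mathcal M_0}$ is the true density of $\boldsymbol X$.

**Lemma S1.** *If $\mathcal D^k$ and $\mathcal D'^k$ are Markov equivalent for all $k$, then $\boldsymbol v(\mathcal M)=\boldsymbol v(\mathcal M')$.*

*Proof.* The label of an edge is the set of datasets in which its endpoints are adjacent. So the two structures have the same labelled skeleton. Let $\mathcal D_O$ and $\mathcal D'_O$ be the subgraphs formed by the edges labelled $O$. They have the same skeleton.

Let $i\to z\leftarrow j$ be a v-structure of $\mathcal D_O$. If $i$ and $j$ are non-adjacent in $\mathcal D$, it is a v-structure of $\mathcal D^k$ for $k\in O$, hence of $\mathcal D'^k$ and of $\mathcal D'_O$. Otherwise $i,j,z$ form a triangle in which the edge between $i$ and $j$ has a label other than $O$. The sink of this triangle in $\mathcal D'$ receives two edges with equal labels, so it is $z$. By symmetry, $\mathcal D_O$ and $\mathcal D'_O$ are Markov equivalent.

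Now

$$
\boldsymbol v(\mathcal M)=\sum_O\sum_j\big\{\boldsymbol u(O,j,\mathrm{pa}_{\mathcal D_O}(j))-\boldsymbol u(O,j,\emptyset)\big\}.
$$

A covered reversal in $\mathcal D_O$ leaves the inner sum unchanged, because

$$
\boldsymbol u(O,i,P)+\boldsymbol u(O,j,P\cup\{i\})=\langle O,P\cup\{i,j\}\rangle-\langle O,P\rangle\tag{6}
$$

is symmetric in $i$ and $j$. Chickering's theorem completes the proof. □

*Proof of Proposition 3.1.* By Lemma S1, conditions i) and ii) give $\boldsymbol u(\mathcal M)=\boldsymbol u(\mathcal M')$.

Suppose that $\boldsymbol u(\mathcal M)=\boldsymbol u(\mathcal M')$. By additivity the marginal likelihoods coincide. Moreover, any distribution generated by $\mathcal M$ has density $F_{\mathcal M}=F_{\mathcal M'}$, so it is also generated by $\mathcal M'$. By symmetry the structures are equivalent.

Finally, suppose that they are equivalent. The distribution of dataset $k$ ranges over the whole Gaussian model of $\mathcal D^k$. Two DAGs with the same Gaussian model are Markov equivalent (Spirtes et al., 2000), which gives i).

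If ii) fails, we may assume that $j\in I_k$ and $j\notin I'_k\cup I'_l$ for some $l\neq k$. In $\mathcal M$, set all coefficients to $0$ and all variances to $1$, except $\phi_j^{(k)}=2$. The conditional variance of $X_j$ given any other variables then differs between datasets $k$ and $l$. This is impossible under $\mathcal M'$. □

### S2 Three probability bounds

From now on, terms have $|P|\le d$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $\kappa$ and $\alpha$. They may change from line to line. The constant $C_1$ is chosen last, sufficiently large.

Put $L=d\log(qK/\delta)$, so that $L>1$. The *size* of a term $\xi=(O,j,P)$ is

$$
|\xi|=1+\min\{|O|,\,|O\triangle O_{0j}|\}.
$$

With $n_O=\max_{k\in O}n^{(k)}$, define

$$
\omega(O)=\tfrac12\log n_O+\log(1/g),\qquad\nu(O)=\tfrac12\log n_O+\tfrac\alpha2\log(1/g),
$$

and $\mathrm{pen}(\xi)=|P|\,\omega(O)+\nu(O)$. This penalty is additive, with $\Psi(O,S)=\binom{|S|}2\omega(O)+|S|\nu(O)$. Hence so is the remainder

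$$
R_\xi=\log m_\xi-\log f_\xi+\mathrm{pen}(\xi).
$$

A *repair* is a triple $(\xi,k,Q)$, with $\xi=(O,j,P)$ and $k\in O$, of one of two kinds:

- **(R1)** $Q=P\cup\{i\}$, where $i\notin P\cup\{j\}$ and $|\mathrm{corr}_k(i,j\mid P)|\ge\rho$;
- **(R2)** $Q=P$ and $\|\boldsymbol\theta^{(k)}_{j|P}-\boldsymbol\theta^O_{j|P}\|_2\ge\rho/2$.

Its size is $|\xi|$, and its *gain* is

$$
G=\sum_{\boldsymbol x\text{ in dataset }k}\log\frac{f^{(k)}(x_j\mid\boldsymbol x_Q)}{f^O(x_j\mid\boldsymbol x_P)}.
$$

Here $f^{(k)}$ and $f^O$ denote conditional densities under $\mathcal N(\boldsymbol0,\boldsymbol\Sigma^{(k)})$ and $\mathcal N(\boldsymbol0,\boldsymbol\Sigma^O)$.

A *word* is a finite list of signed terms and repairs. Its size is the sum of their sizes. Its value $\ell(\boldsymbol X)$ is the sum of $\pm\log f_\xi$ over its signed terms, plus the gains of its repairs. A word is *proper* if $\mathbb E\exp(\ell)=1$. Terms, repairs and proper words are all non-random objects.

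**Lemma S2.** *Under (A2) and (3), the following hold together with probability at least $1-\delta$.*

*a) Every term satisfies $|R_\xi|\le CL|\xi|$.*

*b) Every repair $(\xi,k,Q)$ satisfies $G\ge c\,n^{(k)}\rho^2-CL|\xi|$.*

*c) Every proper word of size $r$ satisfies $\ell\le CLr$.*

*Proof.* There are at most $2q^{d+1}K^{r-1}$ terms of size $r$, and each has at most $qK$ repairs. The integer $r$ has $2^{r-1}$ compositions. So there are at most $\exp(C_0Lr)$ words of size $r$, for an absolute constant $C_0$. Since $\sum_{r\ge1}\exp(-3Lr)\le\delta/3$, it suffices to show that each inequality fails, for a given object of size $r$, with probability at most $\exp\{-(C_0+3)Lr\}$. For c) this is Markov's inequality.

*Part b).* Let the two conditional laws in $G$ have variances $\sigma^2$ and $\sigma'^2$; both are at most $\kappa$. In dataset $k$, the difference of their means is a centred Gaussian variable, with variance $\zeta$ say. Integrating first over $x_j$ and then over $\boldsymbol x_Q$ gives

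$$
\mathbb E\exp(-G/2)=\left\{1+\frac{(\sigma-\sigma')^2+\zeta/2}{2\sigma\sigma'}\right\}^{-n^{(k)}/2}.
$$

In case (R1), orthogonal projection gives $\zeta\ge\rho^2\,\mathrm{Var}_k(X_j\mid X_P)\ge\rho^2/\kappa$. In case (R2), $\kappa\zeta$ is at least the squared distance between the two coefficient vectors, and $(\sigma-\sigma')^2\ge(\sigma^2-\sigma'^2)^2/(4\kappa)$.

In both cases the expression in braces is at least $1+\rho^2/(32\kappa^2)$. Hence $\mathbb E\exp(-G/2)\le\exp(-c\,n^{(k)}\rho^2)$, and Markov's inequality gives b).

*Part a).* Let $S=P\cup\{j\}$, with $j$ last. Write $\boldsymbol\Sigma^O_S=\boldsymbol T\boldsymbol T^\top$ with $\boldsymbol T$ lower triangular, and put $\boldsymbol W=N^{-1}\boldsymbol T^{-1}\boldsymbol A_S\boldsymbol T^{-\top}$.

For a unit vector $\boldsymbol a$, the quantity $\|\boldsymbol X_S^O\boldsymbol T^{-\top}\boldsymbol a\|^2$ has mean $N$. It is a sum of $N$ independent squares of centred Gaussian variables with variances at most $\kappa^2$. By Bernstein's inequality, for $x\le N$ it deviates from $N$ by more than $C\sqrt{Nx}$ with probability at most $2\exp(-x)$.

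The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^{d+1}$ points (Vershynin, 2018, Chapters 2 and 4). Take $x=CL|\xi|$. This is allowed because (3) gives $N\ge|O|\min_kn^{(k)}\ge C_1^2L|\xi|/2$. The matrix $g\boldsymbol I$ contributes at most $\kappa/N$ to the norm of $\boldsymbol W-\boldsymbol I$. So, with the required probability,

$$
\|\boldsymbol W-\boldsymbol I\|\le\epsilon:=C\sqrt{L|\xi|/N}\le1/2.
$$

Let $\sigma^2=T_{jj}^2$ and $y=W_{jj}-\boldsymbol W_{jP}\boldsymbol W_{PP}^{-1}\boldsymbol W_{Pj}$. Then $|y-1|\le\epsilon$ and $0\le W_{jj}-y\le2\epsilon^2$. Also,

$$
\det\boldsymbol A_S/\det\boldsymbol A_P=N\sigma^2y,\qquad\log\det\boldsymbol A_P=p\log N+O(d).
$$

Since $N\ge d$, Stirling's formula gives

$$
\log\Gamma\Big(\frac{\alpha+p+N}2\Big)=\frac{\alpha+p+N-1}2\log\frac N2-\frac N2+O(d).
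$$

Both $\log\Gamma(\frac{\alpha+p}2)$ and $(p+1)\log(N/n_O)$ are $O(L)$. Substituting into (5) yields

$$
\log m_\xi=-\frac N2\log(2\pi\sigma^2)-\frac N2(1+\log y)-\mathrm{pen}(\xi)+O(L).
$$

On the other hand, $\log f_\xi=-\frac N2\log(2\pi\sigma^2)-\frac N2W_{jj}+O(1)$. Therefore

$$
R_\xi=\frac N2\big\{(W_{jj}-y)+(y-1-\log y)\big\}+O(L).
$$

The expression in braces lies in $[0,3\epsilon^2]$, which proves a). □

### S3 Comparing a structure with the truth

This section is deterministic. For each $\mathcal M\in\mathcal S$, fix a topological order $\prec$ of $\mathcal D$.

Consider the term $\xi$ of $\mathcal M$ at node $j$ whose set of datasets contains $k$. Its parent set is $\mathrm{pa}_{\mathcal D^k}(j)$. Call $(j,k)$ a *misfit* if there is a repair $(\xi,k,Q)$ in which all nodes of $Q$ precede $j$. Let $B$ be the set of nodes with a misfit. For $j\in B$, let $k_j$ be the smallest $k$ such that $(j,k)$ is a misfit. For $j\notin B$, put $k_j=K+1$.

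Two facts follow.

**(F1)** If $k<k_j$ and $i\prec j$ is adjacent to $j$ in $\mathcal D_0^k$, then $i\to j$ in $\mathcal D^k$. Otherwise (A3) would give a repair of kind (R1).

**(F2)** Let $l=\min O_j$ and $k\in O_j$, with $l<k<k_j$. Then $k,l\in O_{0j}$, and every true child of $j$ in $\mathrm{pa}_{\mathcal D}(j)$ is targeted in both or neither of these datasets. Indeed, neither dataset has a repair of kind (R2), so their regression parameters are less than $\rho$ apart. The pair is admissible, and (A4) applies.

Call an edge of $\mathcal D$ *extra* if its endpoints are non-adjacent in $\mathcal D_0$. Let $e$ be the number of extra edges, and put

$$
b=|B|,\qquad\Delta_j=|\bar O_j\triangle\bar O_{0j}|,\qquad s=\sum_j\Delta_j,\qquad\tau=db+e+s.
$$

Let $Z$ consist of $B$ and the heads of the extra edges. Obtain $\mathcal M_*$ and $\mathcal M_{0*}$ from $\mathcal M$ and $\mathcal M_0$ by deleting every edge with an endpoint in $Z$, leaving the targets unchanged.

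**Lemma S3.** *The DAGs $\mathcal D_*^k$ and $\mathcal D_{0*}^k$ are Markov equivalent for every $k$. The vector $\boldsymbol u(\mathcal M)-\boldsymbol u(\mathcal M_0)$ is a signed sum of vectors $\boldsymbol u(\xi)$ whose terms have total size at most $Cd\tau$. If $\mathcal M\notin[\mathcal M_0]$, then $\tau\ge\max\{1,\mathrm{dist}(\mathcal M,\mathcal M_0)\}$.*

*Proof. Skeletons.* No edge of $\mathcal D_*$ is extra, so its endpoints are adjacent in $\mathcal D_{0*}$. Conversely, let $i\prec j$ be adjacent in $\mathcal D_{0*}$, with label $O$. Since $j\notin B$, (F1) gives $i\to j$ in $\mathcal D$ and $O\subseteq O_j$.

Suppose this inclusion is strict. Then $|O_j|\ge2$, and (F2) gives $O_j\subseteq O_{0j}$. So $O\ne O_{0j}$, which means that the true edge is $j\to i$ and $O=O_{0i}$. By (F2), the child $i$ is targeted in all or none of the datasets in $O_j$. This contradicts $\emptyset\ne O_{0i}\subsetneq O_j$. The labelled skeletons therefore agree.

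*V-structures.* Let $i-z-j$ be an unshielded triple in the common skeleton of $\mathcal D_*^k$ and $\mathcal D_{0*}^k$, with $i\prec j$. As $i,j\notin Z$, it is also unshielded in $\mathcal D^k$ and $\mathcal D_0^k$. Put $P=\mathrm{pa}_{\mathcal D^k}(j)$, so that $i\notin P$.

Since $(j,k)$ is not a misfit, (A3) shows that $z$ is a collider in $\mathcal D_0^k$ if and only if $z\notin P$. The latter means that $j\to z$ in $\mathcal D^k$. Because $i\prec j$, this holds if and only if $z$ is a collider in $\mathcal D^k$. The first claim follows.

*Cancellation.* Lemma S1 gives $\boldsymbol v(\mathcal M_*)=\boldsymbol v(\mathcal M_{0*})$. Hence

$$
\boldsymbol u(\mathcal M)-\boldsymbol u(\mathcal M_0)=\{\boldsymbol v(\mathcal M)-\boldsymbol v(\mathcal M_*)\}-\{\boldsymbol v(\mathcal M_0)-\boldsymbol v(\mathcal M_{0*})\}+\sum_j(\boldsymbol w_j-\boldsymbol w_{0j}).
$$

All heads of extra edges lie in $Z$. So, in either graph, the deletions change parent sets only at nodes of $Z$ and their true neighbours. There are at most $(d+1)(b+e)$ such nodes, and each contributes at most two terms to each pair of braces.

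The vector $\boldsymbol w_j-\boldsymbol w_{0j}$ vanishes if $\Delta_j=0$, and otherwise involves at most $\Delta_j+2\le3\Delta_j$ terms. Every term used at node $j$ has size at most $2$, except for at most three terms with $O=O_j$, whose size is at most $2+\Delta_j$. This proves the second claim.

*Distance.* By (F1), a true adjacency absent from $\mathcal D$ has an endpoint in $B$. There are at most $db$ of these, so $\mathrm{dist}(\mathcal M,\mathcal M_0)\le\tau$. If $\tau=0$, then $Z=\emptyset$ and $s=0$, and Proposition 3.1 gives $\mathcal M\in[\mathcal M_0]$. □

Let $\mathrm{pen}(\mathcal M)$ be the sum of the penalties of the terms of $\mathcal M$.

**Lemma S4.**

$$
\mathrm{pen}(\mathcal M)-\mathrm{pen}(\mathcal M_0)\ge c\lambda(e+s)-C(d+t)\sum_{j\in B}\Lambda_{k_j}.
$$

*Proof.* The penalty of $\mathcal M$ is the sum of $\omega$ over the labels of its edges, plus $\sum_j\sum_{O\in\Pi_j}\nu(O)$. Put $\gamma=\min(1,\alpha)/2$. On a singleton $\{k\}$, both $\omega$ and $\nu$ lie in $[\gamma\lambda_k,C\lambda_k]$. On a general set, each equals the maximum of its values on the singletons of that set.

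*Edges.* The extra edges contribute at least $\gamma\lambda e$. Consider a true edge. Let $j$ be its later endpoint under $\prec$, and let $k$ be a largest dataset in its label.

If $k<k_j$, then by (F1) the same nodes are joined in $\mathcal D$ by an edge whose label contains $k$. That edge carries at least the same penalty. If $k\ge k_j$, then $j\in B$ and the true edge carries at most $C\Lambda_{k_j}$. Each $j\in B$ is charged in this way by at most $d$ edges.

*Partitions.* Put $\nu'=\nu-\gamma\lambda\ge0$, and write $\nu'(\Pi)$ for the sum of $\nu'$ over the blocks of a partition $\Pi$. Node $j$ contributes

$$
\gamma\lambda\big(|\Pi_j|-|\Pi_{0j}|\big)+\nu'(\Pi_j)-\nu'(\Pi_{0j}).
$$

Let a superscript $<$ denote restriction of a partition to $\{k:k<k_j\}$. By (F2), $\Pi_j^<$ refines $\Pi_{0j}^<$. Therefore

$$
\nu'(\Pi_j)\ge\nu'(\Pi_j^<)\ge\nu'(\Pi_{0j}^<).
$$

If $j\notin B$, the restriction changes nothing, and $\bar O_j\subseteq\bar O_{0j}$. In this case $|\Pi_j|-|\Pi_{0j}|$ equals $\Delta_j$, or equals $\Delta_j-1$ with $\Delta_j\ge2$. So $j$ contributes at least $\gamma\lambda\Delta_j/2$.

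Now let $j\in B$. The partition $\Pi_{0j}$ has at most $t+1$ blocks, and the restriction lowers the contribution of each by at most $C\Lambda_{k_j}$. Every element of $\bar O_j\triangle\bar O_{0j}$ is a singleton block of one of the two partitions. Hence $\Delta_j\le|\Pi_j|+|\Pi_{0j}|$, and so $|\Pi_j|-|\Pi_{0j}|\ge\Delta_j-2(t+1)$. Thus $j$ contributes at least $\gamma\lambda\Delta_j-C(t+1)\Lambda_{k_j}$.

Summing the contributions of edges and partitions proves the lemma. □

### S4 Proof of Proposition 3.2

We work on the event of Lemma S2.

**Part i).** Fix $\mathcal M\in\mathcal S$. For each $j\in B$, choose a repair that witnesses the misfit $(j,k_j)$, and let $G_j$ be its gain. These repairs have total size at most $2b+s$.

Form a word from these repairs and the signed terms of Lemma S3. Its size is at most $Cd\tau$. By additivity of $\log f_\xi$, its value is

$$
\ell=\log\frac{\widetilde F}{F_{\mathcal M_0}},\qquad\widetilde F=F_{\mathcal M}\exp\Big(\sum_{j\in B}G_j\Big).
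$$

The function $\widetilde F$ is obtained from $F_{\mathcal M}$ by replacing the conditional density of column $j$ in dataset $k_j$, for each $j\in B$. Each replacement is a conditional density given columns that precede $j$. So $\widetilde F$ is a probability density, and the word is proper. Parts b) and c) of Lemma S2 give

$$
\log\frac{F_{\mathcal M}}{F_{\mathcal M_0}}\le CdL\tau-c\rho^2\sum_{j\in B}n^{(k_j)}.
$$

By additivity of $R_\xi$, Lemma S3 and part a) of Lemma S2, the total remainders of $\mathcal M$ and $\mathcal M_0$ differ by at most $CdL\tau$. Together with Lemma S4, this yields

$$
\log\frac{m(\boldsymbol X\mid\mathcal M)}{m(\boldsymbol X\mid\mathcal M_0)}\le CdL\tau-c\lambda(e+s)-\sum_{j\in B}\big\{c\rho^2n^{(k_j)}-C(d+t)\Lambda_{k_j}\big\}.
$$

For large $C_1$, the second condition in (3) makes each summand in braces at least $d\lambda$. The first condition gives $dL\le\lambda/C_1$. Hence, for a constant $c_2>0$ and all sufficiently large $C_1$,

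$$
\frac{m(\boldsymbol X\mid\mathcal M)}{m(\boldsymbol X\mid\mathcal M_0)}\le\exp(-c_2\lambda\tau).\tag{7}
$$

The last claim of Lemma S3 now gives i).

**Part ii).** If $t\le K-2$, then $|O_{0j}|\ge2$ for all $j$. No true edge is idle, so $\mathcal D$ has at most $db$ fewer edges than $\mathcal D_0$. The number of differing target indicators is $\sum_j|O_j\triangle O_{0j}|\le2s$.

Adding one node to $I_k$ multiplies (2) by $(q^{-1}+|I_k|)/(q-|I_k|)$, which lies in $[q^{-2},q]$. Consequently

$$
p(\mathcal M)/p(\mathcal M_0)\le q^{4\tau}.\tag{8}
$$

Combining (7), (8) and (3) proves ii).

**Part iii).** All members of $[\mathcal M_0]$ now have the same targets and skeleton, and hence the same posterior probability. We assign to each $\mathcal M\notin[\mathcal M_0]$ a nearby member $\mathcal M^\sharp$ of $[\mathcal M_0]$, and then count preimages.

Let $Z'=Z\cup\{j:O_j\ne O_{0j}\}$, so that $|Z'|\le\tau$. By Lemma S3, the subgraphs of $\mathcal D_0$ and $\mathcal D$ induced on $V\setminus Z'$ have the same labelled skeleton. They also have the same v-structures, because each v-structure appears in some intervention DAG. Chickering's theorem gives a sequence of covered reversals from the first subgraph to the second. A reversed edge has the same label in both directions, so its endpoints lie in one cell.

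Call a cell *intact* if none of its nodes belongs to $Z'$ or is a true neighbour of a node in $Z'$. At most $(d+1)\tau$ cells are not intact.

Apply to the whole graph $\mathcal D_0$ only the reversals inside intact cells, in their original order. The parent sets of nodes in an intact cell evolve exactly as in the original sequence, so each reversal is still covered. The result is a DAG $\mathcal D^\sharp$. Let $\mathcal M^\sharp$ be this DAG with the true targets. By (6), $\boldsymbol u(\mathcal M^\sharp)=\boldsymbol u(\mathcal M_0)$, so $\mathcal M^\sharp\in[\mathcal M_0]$ by the proof of Proposition 3.1.

The graphs $\mathcal D$ and $\mathcal D^\sharp$ agree on every true adjacency whose endpoints both lie in intact cells. Given $\mathcal M^\sharp$ and $\tau$, the structure $\mathcal M$ is therefore determined by:

- the set $Z'$, with at most $(q+1)^\tau$ choices;
- the changed target indicators, with at most $(qK+1)^{2\tau}$ choices;
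- the parent sets of the nodes in $Z'$, which include all extra and idle edges, with at most $q^{d\tau}$ choices;
- the direction or absence of each true edge that meets a non-intact cell, with at most $3^{d(d+1)h\tau}$ choices.

So each member of $[\mathcal M_0]$ has at most $\exp\{C(L+d^2h)\tau\}$ preimages with a given $\tau$. By (7) and (8),

$$
\frac{p(\mathcal S\setminus[\mathcal M_0]\mid\boldsymbol X)}{p([\mathcal M_0]\mid\boldsymbol X)}\le\sum_{\tau\ge1}\exp\big[\{C(L+d^2h)-c_2\lambda\}\tau\big].
$$

Since $L+d^2h\le2\lambda/C_1$, the sum is at most $\exp(-c_2\lambda/4)$ for large $C_1$. All three parts hold with $c_1=c_2/4$. □

### S5 Remaining proofs and an example

*Proof of Proposition 3.3.* A cell with more than $r$ nodes contains a tree with $r$ edges. There are at most $4^r$ rooted plane trees with $r$ edges, and each has at most $qd^r$ embeddings in the true skeleton. The nodes of an embedded tree are all assigned to the same dataset with probability $K^{-r}$. Hence $\mathbb P(h>r)\le q(4d/K)^r\le q2^{-r}$. □

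*Proof of Proposition 3.4.* For each pair $(j,k)$, take the empty graph with unit variances and a single target: node $j$ in dataset $k$, with $\phi_j^{(k)}=1+\rho$. These $qK$ distributions satisfy the assumptions. Since $K\ge3$, their structures are pairwise non-equivalent.

Each has Kullback–Leibler divergence $\frac12n^{(k)}\{\rho-\log(1+\rho)\}\le\frac14\log(qK)$ from the distribution with all variances equal to one. By Fano's inequality, the average error probability is at least

$$
1-\frac{\frac14\log(qK)+\log2}{\log(qK)}\ge\frac12.\qquad\square
$$

*Proof of Proposition 3.5.* Take $d=q-1$, $t=K$ and unrestricted targets. Each quantity in (A3) and (A4) vanishes only on the zero set of a rational function of the true parameters. We show that none of these functions is identically zero.

- For (A3), make only the coefficients on the edge or triple in question non-zero.
- For the first case of (A4), take all coefficients zero and all variances distinct.
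- For the second case of (A4), make only the coefficient from $j$ to the child in question non-zero. The child then has a non-zero coefficient in the regression of $X_j$ on $X_P$ in exactly one of the two datasets.

There are finitely many conditions. So, outside a null set, (A1)–(A4) hold for some $\kappa$ and $\rho>0$, whatever the numbering of the datasets.

Number the datasets by decreasing size. For each fixed $\delta$, condition (3) eventually holds, and $\lambda\to\infty$. By Proposition 3.2 i), all Bayes factors outside $[\mathcal M_0]$ tend to zero in probability. By Proposition 3.1, those inside equal one. The set of structures is finite, so the limit follows. □

*An example with uniform constants.* Let $\mathcal D_0$ be the path $1\to2\to\dots\to q$, with $d=2$, coefficients $1/2$, $\sigma_j^2=1$ and $\phi_j^{(k)}=0.1$. Let each node be targeted at most once.

The eigenvalues of every $\boldsymbol\Sigma^{(k)}$ lie in $[1/23,4]$, which gives (A2). Each precision matrix is tridiagonal. Its entry on an edge of $\mathcal D_0^k$ is $-1/2$. Its diagonal entries are at most $10.25$, and at most $1.25$ at untargeted nodes.

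Given $X_P$, the precision matrix of an adjacent pair still has off-diagonal entry $-1/2$ and diagonal entries at most $10.25$. The partial correlation of the pair is therefore at least $1/21$. The partial correlation across a triple whose middle node is outside $P$ is a product of two such correlations. There are no colliders, so (A3) holds.

The residual variance of $X_j$ given any $X_P$ is at most $0.1$ when $j$ is targeted, and at least $0.8$ otherwise. If $j+1\in P$, its regression coefficient is zero when it is targeted, and at least $1/(21\kappa)$ otherwise. So (A4) also holds, with $\rho$ independent of $q$, $K$ and the design.
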